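# Model Predictive Control for T-S Fuzzy Markovian Jump Systems Using Prediction Dynamics of Worst-Case Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of prediction dynamics that dynamic prediction optimization (DPO) needs, in the worst case, to solve the min-max model predictive control (MPC) problem for constrained Takagi-Sugeno fuzzy Markovian jump systems to accuracy $\varepsilon$. The constraint sets are compact convex neighborhoods of the origin, and the membership grades are treated as arbitrary. The plant is assumed to be exponentially stabilizable along all mode and rule sequences. For $n$ states, prediction dynamics of order $O(\varepsilon^{-n/2})$ are constructed, with a constant independent of the numbers of modes and rules. The online problem is one linear program. It is recursively feasible on every mode path, and the closed loop is mean-square exponentially stable. The initial feasible region contains $1-\varepsilon$ times the maximal region, and the cost from $(1-\varepsilon)x$ is at most the optimal min-max cost from $x$. Without the cost guarantee, order $O(\varepsilon^{-(n-1)/2})$ suffices. Both orders are optimal in the worst case among schemes whose predictions are affine in the state and the decision variables. For such schemes, the exponents cannot be lowered even if the constant may depend on the plant.

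## 1. Introduction

Takagi-Sugeno (T-S) models represent a nonlinear plant as a convex combination of linear ones, and Markovian jumps represent abrupt random changes. Fuzzy Markovian jump systems (FMJSs) combine the two. Under hard constraints, a controller for such a system faces two different requirements: the constraints must hold on every mode path, while performance is measured on average.

Model predictive control (MPC) with optimized prediction dynamics moves most of the design off-line. Starting from the efficient robust MPC of [2], Cannon and Kouvaritakis [3] showed that prediction dynamics of the plant order recover the largest ellipsoid that a linear feedback can make invariant. Saturated inputs were treated in [4]. Zhang [1] carried this dynamic prediction optimization (DPO) over to FMJSs. The main theorem of [1] asserts recursive feasibility and mean-square stability on an ellipsoidal region whenever three off-line problems are feasible. Its invariance inequality, however, is averaged over the next mode. Such inequalities do not give pathwise invariance [5,6], and Example 1 shows that the theorem needs a different hypothesis. Even with pathwise inequalities, an ellipsoidal design need not approach the largest region or the least cost.

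Several methods go beyond ellipsoids. Vertex control [7] on contractive polytopes [8] approaches the maximal region of an uncertain linear system. Linear input generators do so for disturbance-free time-invariant systems [9]. Interpolation of sampled costs gives stabilizing suboptimal controllers [10,11]. The stochastic MPC of [5] is pathwise feasible and mean-square stable, but its scenario tree grows with the number of modes and exponentially with the horizon. The exponents $(n-1)/2$ and $n/2$ are classical for approximating convex bodies [12,13] and for max-plus approximation of value functions with absolute error [14]. To our knowledge, the order that prediction dynamics need in order to approach the maximal region and the optimal cost has not been determined.

The contributions, for the model of Section 2 under Assumption 1, are as follows.

1. *A DPO-MPC law of order $O(\varepsilon^{-n/2})$ is pathwise feasible and mean-square exponentially stable. Up to a factor $1-\varepsilon$ on the initial state, it matches the region and worst-case cost of every causal controller that is admissible for arbitrary membership grades. For the region alone, order $O(\varepsilon^{-(n-1)/2})$ suffices (Theorem 1).*
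2. *Matching worst-case lower bounds hold for all affine predictors, already with one input and box constraints (Theorem 2).*
3. *Fixed plants with polytopic constraints force exponents arbitrarily close to these (Theorem 3). Thus the sufficiency of order $n$ in [3] does not extend beyond ellipsoids.*

Section 2 formulates the problem. Section 3 studies finite scenario trees, and Section 4 designs the controller. Section 5 proves the lower bounds. Examples are given in Section 6, and Section 7 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $|\cdot|_\infty$ is the maximum norm. The unit vectors are $e_k$, the all-ones vector is $\mathbf 1$, and $\mathcal I_N=\{1,\dots,N\}$. Matrix inequalities are entrywise unless stated otherwise. We write $\Omega=\{\eta\ge0:\mathbf 1^T\eta\le1\}$.

## 2. Problem Formulation and Preliminaries

### 2.1. System Model

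Consider the FMJS

$$x_{s+1}=\sum_{h=1}^t\theta_{s,h}\,(A_{\zeta_sh}x_s+B_{\zeta_sh}u_s),\qquad (x_s,u_s)\in Z_{\zeta_s},\tag{1}$$

with $x_s\in\mathbb R^n$ and $u_s\in\mathbb R^m$. The mode $\zeta_s\in\mathcal I_N$ is a Markov chain with transition probabilities $p_{ij}$. The state and mode are measured. A successor $j$ of $i$ always means one with $p_{ij}>0$.

The membership grades are nonnegative and sum to one. They may depend arbitrarily on the history up to time $s$, which covers the usual case $\theta_s=\theta(x_s)$. As in the min-max problem of [1], their shape is not exploited.

Each $Z_i$ is compact and convex, with the origin in its interior. This includes the bounds on $u$ and $\Phi x$ in [1] when $\Phi$ has full column rank. Let $z_i$ be the gauge of $Z_i$. For $\xi=(x,u)$, put $q(\xi)^2=x^TSx+u^TRu$ with $S,R$ positive definite. Fix $a\ge2$ such that

$$a^{-1}|\xi|\le z_i(\xi)\le a|\xi|,\qquad a^{-1}|\xi|\le q(\xi)\le a|\xi|,\qquad \|[A_{ih}\ B_{ih}]\|\le a.\tag{2}$$

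### 2.2. DPO-Based Control Law

Predictions are generated by

$$u=K_ix+\mathcal C_i\eta,\qquad \eta^+=\sum_h\theta_h\mathcal A_{ijh}\eta,\qquad \eta\in\mathbb R^d,\tag{3}$$

where $i$ and $j$ are the current and next modes. The number $d$ is the *order*. The gains $K_i$ may be chosen freely. As in [3], the prediction dynamics depend on the uncertainty. Only the first input is applied, so the grades need not be known online.

### 2.3. Preliminaries

**Definition 1.** A *node* of level $\ell$ is a word $w=(h_0,j_1,\dots,h_{\ell-1},j_\ell)$ of rules and successive modes, starting from a given mode $j_0=i$. Its mode is $i(w)=j_\ell$. A *tree* $\pi$ from $(x,i)$ of depth $T\le\infty$ assigns a pair $\xi_w=(x_w,u_w)$ to each node of level at most $T$, with

$$x_\emptyset=x,\qquad x_{whj}=A_{i(w)h}x_w+B_{i(w)h}u_w.$$

Its peak and cost are given by

$$\|\pi\|_Z=\sup_wz_{i(w)}(\xi_w),\qquad \|\pi\|_J^2=\sup\,\mathbb E\sum_\ell q(\xi_{w_\ell})^2.$$

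The last supremum is over all choices of one rule at each node, and $w_\ell$ is the resulting random path.

Both functionals are positively homogeneous and subadditive. If $\pi^{hj}$ are the subtrees at level one, then

$$\|\pi\|_J^2=q(\xi_\emptyset)^2+\max_h\sum_jp_{ij}\|\pi^{hj}\|_J^2.\tag{4}$$

The benchmark is the min-max problem

$$\textbf{OP1}:\qquad J_i^*(x)=\inf\{\|\pi\|_J^2:\ \pi\text{ is an infinite tree from }(x,i),\ \|\pi\|_Z\le1\}.$$

The *maximal region* $\Sigma_i^*$ consists of the states admitting such a tree, possibly of infinite cost. Every deterministic causal controller that meets the constraints for arbitrary grades generates one. This includes nonlinear, dynamic and imperfectly matched fuzzy controllers. Its region therefore lies in $\Sigma_i^*$, and its worst-case cost is at least $J_i^*$.

**Assumption 1.** There are $M\ge1$ and $\lambda\in(0,1)$ such that every $(x,i)$ has an infinite tree with $|\xi_w|\le M\lambda^\ell|x|$ at level $\ell$. We call it a *stabilizing tree*. It need not meet the constraints.

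The *$\gamma$-plant* is obtained by multiplying all $A_{ih}$ and $B_{ih}$ by $\gamma$.

**Remark 1.** Assumption 1 holds if and only if, for some $\gamma>1$, all maximal regions of the $\gamma$-plant are neighborhoods of the origin. To see this, multiply or divide level $\ell$ of a tree by $\gamma^\ell$ and use homogeneity. The assumption is thus necessary for meeting the constraints near the origin with any margin. No quadratic Lyapunov function is required.

**Definition 2.** An *affine predictor of order $d$* consists, for each mode $i$, of an affine map from $(x,\eta)\in\mathbb R^n\times\mathbb R^d$ to infinite trees from $(x,i)$. It is *$\varepsilon$-complete* if, for every $i$ and $x\in\Sigma_i^*$, some $\eta$ makes the tree $\pi$ at $((1-\varepsilon)x,\eta)$ satisfy $\|\pi\|_Z\le1$. It is *$\varepsilon$-optimal* if $\eta$ can be chosen so that also $\|\pi\|_J^2\le J_i^*(x)$.

The law (3) is an affine predictor. The definition places no restriction on how $\eta$ is found or on the number of online constraints.

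In Sections 3 and 4, $C$ and $c$ denote positive constants depending only on $(n,a,M,\lambda)$.

## 3. Optimization Problem over Finite Scenario Trees

### 3.1. Budget Sets

For finite $T$, let $\mathcal K_i^T(\sigma,\tau)$ be the set of states $x$ admitting a depth-$T$ tree from $(x,i)$ with $\|\pi\|_Z\le\sigma$ and $\|\pi\|_J\le\tau$. These compact sets increase with both budgets. The corresponding triples $(x,\sigma,\tau)$ form a closed convex cone, since a bound on $\|\pi\|_Z$ bounds the whole finite tree.

The first lemma extends a finite tree and enlarges the plant at little expense. Put $\gamma_0=\min\{2,\lambda^{-1/2}\}$.

**Lemma 1.** Let $1\le\gamma\le\gamma_0$, and let $\pi$ have finite depth $T\ge1$. The $\gamma$-plant has an infinite tree $\pi'$ from the same state and mode with

$$\|\pi'\|_\bullet\le\big(1+c_1(\gamma-1+1/T)\big)\|\pi\|_\bullet,\qquad \bullet\in\{Z,J\},$$

where $c_1=a^2M/(1-\sqrt\lambda)$.

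*Proof.* The $\gamma$-plant has stabilizing trees with constants $(M,\sqrt\lambda)$. Multiply level $\ell$ of $\pi$ by $\omega_\ell=\max\{1-\ell/T,0\}$ and extend by zero. At each node $w$ of level $1\le\ell\le T$, add a stabilizing tree of the $\gamma$-plant starting from the state $(\gamma\omega_{\ell-1}-\omega_\ell)x_w$. This state is exactly the defect in the dynamics at $w$, so the sum $\pi'$ is a tree of the $\gamma$-plant.

We have $0\le\gamma\omega_{\ell-1}-\omega_\ell\le\gamma-1+1/T$. Along any path, the total correction at level $k$ therefore has norm at most

$$M(\gamma-1+1/T)\sum_{\ell=1}^{\min\{k,T\}}\lambda^{(k-\ell)/2}|x_{w_\ell}|.$$

Convolution with $(\lambda^{k/2})_{k\ge0}$ has norm at most $(1-\sqrt\lambda)^{-1}$ on $\ell^\infty$ and on $\ell^2$. With (2), both estimates follow path by path. ∎

### 3.2. Saturation of the Budgets

Once one budget greatly exceeds the other, increasing it gains little.

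**Lemma 2.** There are $b\ge1$ and $\alpha>0$, depending only on $(n,a,M,\lambda)$, such that both families $D(r)=\mathcal K_i^T(1,r)$ and $D(r)=\mathcal K_i^T(r,1)$ satisfy, for all $r,r'\ge1$,

$$b^{-1}\mathbb B\subseteq D(r)\subseteq b\mathbb B,\qquad D(r)\subseteq rD(1),\qquad D(r')\subseteq(1+br^{-\alpha})D(r).\tag{5}$$

*Proof.* Put $\Lambda=aM/\sqrt{1-\lambda^2}$. Both functionals are at most $\Lambda|x|$ on a stabilizing tree and at least $|x|/a$ on any tree. This gives the first assertion. The second follows from homogeneity and monotonicity. By the first assertion, it suffices to prove the third for large $r$.

*First family.* Let $\|\pi\|_Z\le1$ and $T'=\lfloor r^2/a^4\rfloor-1$. The levels up to $T'$ contribute at most $a^4(T'+1)\le r^2$ to the cost. If $T'\ge T$, the root lies in $D(r)$. Otherwise truncate at $T'$, apply Lemma 1 with $\gamma=1$, and truncate at $T$. The root then lies in $(1+c_1/T')D(r)$, and $c_1/T'\le Cr^{-2}$.

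*Second family.* Put $G=a^2\Lambda$, $\varrho=1-(a\Lambda)^{-2}$ and $E_k=(a\Lambda)^2\varrho^k$. We claim that, for every $k\ge0$, each finite tree $\pi$ from $x$ can be replaced by a tree $\pi'$ from $x$ of the same depth with

$$\|\pi'\|_Z\le\Lambda G^k|x|,\qquad \|\pi'\|_J^2\le(1+E_k)\|\pi\|_J^2.$$

A truncated stabilizing tree works for $k=0$. It also works for every $k$ if $\|\pi\|_J>\Lambda|x|$.

For the induction step, we may thus suppose $\|\pi\|_J\le\Lambda|x|$. Then $|\xi_\emptyset|\le a\Lambda|x|$, so the root gauge and the norms of all successor states are at most $G|x|$. Keep the root and apply the claim for $k$ to the subtrees. This gives the peak bound for $k+1$. Since $q(\xi_\emptyset)\ge|x|/a\ge\|\pi\|_J/(a\Lambda)$, equation (4) gives

$$\|\pi'\|_J^2\le\|\pi\|_J^2+E_k\big(\|\pi\|_J^2-q(\xi_\emptyset)^2\big)\le(1+E_{k+1})\|\pi\|_J^2.$$

This proves the claim.

If $\|\pi\|_J\le1$, then $|x|\le a$. Take the largest $k$ with $a\Lambda G^k\le r$. Then $x\in(1+E_k)D(r)$ and $E_k\le Cr^{-\alpha_1}$, where $\alpha_1=\log(1/\varrho)/\log G$. Set $\alpha=\min\{2,\alpha_1\}$. ∎

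### 3.3. Sampling the Budget Sets

We group boundary points by the sum of position and normal, as in [12,13]. A separate rescaling on each dyadic range of $r$ avoids a logarithmic loss.

**Lemma 3.** Let $D(r)\subset\mathbb R^n$, $r\ge1$, be a nondecreasing family with closed convex graph that satisfies (5). For $0<\delta\le1$, there are at most $C\delta^{-n/2}$ pairs $(y_k,r_k)$, with $y_k\in D(r_k)$, such that every $y\in D(r)$ has a representation

$$\frac{y}{1+\delta}=\sum_k\eta_ky_k,\qquad \eta\in\Omega,\qquad \sum_k\eta_kr_k\le r.$$

If the family is constant, $C\delta^{-(n-1)/2}$ pairs suffice.

*Proof.* Put $\delta'=\delta/3$, $\rho=\sqrt{\delta'/(bn)}$ and $\bar r=(b/\delta')^{1/\alpha}$. For a constant family take $\bar r=1$. In both cases,

$$D(r)\subseteq(1+\delta')D(\min\{r,\bar r\}).\tag{6}$$

For $|\phi|_\infty=1$ and $\mu\ge0$, choose a maximizer $(y,r)$ of $\phi^Ty-\mu r$ over $1\le r\le\bar r$, $y\in D(r)$. Call the maximum $H(\phi,\mu)$. Note that $0\le\phi^Ty\le b\sqrt n$.

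Assign scale $-1$ if $r=1$, and scale $l\ge0$ if $2^l<r\le2^{l+1}$. If $r>1$, comparison with $(y/r,1)$ gives $\mu\le b\sqrt n$. If $r>2$, comparison with $\big(y/(1+b(r/2)^{-\alpha}),\,r/2\big)$ gives $\mu r\le Cr^{-\alpha}$. Hence $\mu\le C2^{-l(1+\alpha)}$ at scale $l\ge0$. With $\kappa_l=2^{l(1+\alpha/2)}$, it follows that

$$|\kappa_l\mu-r/\kappa_l|\le C2^{-l\alpha/2}.$$

Label $(\phi,\mu)$ by the following data:

- its scale $l$;
- a facet of the unit cube containing $\phi$;
- the grid cell of side $\rho$ containing $\phi+y$, after deleting the coordinate fixed on that facet;
- if $l\ge0$, the grid interval of length $\rho$ containing $\kappa_l\mu-r/\kappa_l$.

Since $\log\bar r\le C/\rho$, the number of labels is at most

$$C\rho^{-(n-1)}\Big(1+\sum_{l\ge0,\ 2^l<\bar r}(1+2^{-l\alpha/2}/\rho)\Big)\le C\rho^{-n}.$$

For a constant family the sum is empty. Keep one maximizer $(y_k,r_k)$ for each label that occurs. Some $r_k$ equals one, because large $\mu$ forces $r=1$.

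Let $(\phi',\mu',y',r')$ represent the label of $(\phi,\mu,y,r)$. By optimality of $(y',r')$,

$$H(\phi,\mu)-(\phi^Ty'-\mu r')\le(\phi-\phi')^T(y-y')-(\mu-\mu')(r-r')\le\frac{n\rho^2}{4}=\frac{\delta'}{4b}.\tag{7}$$

Here $uv\le(u+v)^2/4$ was applied to the $n-1$ free coordinates and to the pair $\kappa_l(\mu-\mu')$, $-(r-r')/\kappa_l$. At scale $-1$ the last product vanishes.

Let $P=\operatorname{conv}\{(y_k,r_k)\}+\{0\}\times[0,\infty)$. Suppose that $r\le\bar r$, $y\in D(r)$ and $(y/(1+\delta'),r)\notin P$. Separation gives $\phi$ and $\mu\ge0$ with

$$\frac{\phi^Ty}{1+\delta'}-\mu r>\max_k(\phi^Ty_k-\mu r_k).$$

Since some $r_k=1$, we have $\phi\ne0$, and we normalize $|\phi|_\infty=1$. The maximum of $\phi^T(\cdot)$ on $D(r)$ is at least $1/b$. The left side is therefore at most $H(\phi,\mu)-\delta'/(2b)$, contradicting (7). The lemma now follows from (6) and $(1+\delta')^2\le1+\delta$, after scaling the weights down. ∎

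## 4. Perturbation Variable Design

### 4.1. Approaching the Maximal Feasible Region

We seek $V_i\in\mathbb R^{n\times d}$ and $U_i\in\mathbb R^{m\times d}$, with columns $v_{ik}$ and $u_{ik}$, positive vectors $f_i\in\mathbb R^d$, and matrices $\mathcal A_{ijh}\ge0$. They must solve the following feasibility problem **OP2**, for all $i,h,k$ and all successors $j$:

$$A_{ih}V_i+B_{ih}U_i=V_j\mathcal A_{ijh},\tag{8}$$

$$(v_{ik},u_{ik})\in Z_i,\qquad \mathbf 1^T\mathcal A_{ijh}\le\mathbf 1^T,\tag{9}$$

$$q(v_{ik},u_{ik})^2+\sum_jp_{ij}(f_j^T\mathcal A_{ijh}e_k)^2\le f_{ik}^2.\tag{10}$$

Conditions (8) and (9) are the vertex conditions of [7,8], imposed on every transition. Only the cost condition (10) is averaged. Set $\mathcal C_i=U_i-K_iV_i$, and define

$$\Sigma_i=V_i\Omega,\qquad F_i(x)=\min\{f_i^T\eta:\ V_i\eta=x,\ \eta\in\Omega\}.$$

**Lemma 4.** For $0<\varepsilon<1$, OP2 has a solution with $d\le C\varepsilon^{-n/2}$ such that

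$$(1-\varepsilon)\Sigma_i^*\subseteq\Sigma_i,\qquad F_i((1-\varepsilon)x)^2\le J_i^*(x)\quad(x\in\Sigma_i^*).$$

It also has a solution with $d\le C\varepsilon^{-(n-1)/2}$ that satisfies the first property.

*Proof.* Let $\delta=c\varepsilon$, with $c$ so small that

$$\gamma:=1+\delta\le\gamma_0,\qquad (1+2c_1\delta)(1+\delta/3)\le(1-\varepsilon)^{-1}.$$

The $\gamma$-plant satisfies (2) and Assumption 1 with constants $(2a,M,\sqrt\lambda)$. Denote its budget sets by $\tilde{\mathcal K}$. Lemma 1, applied to this plant without further enlargement, gives an integer $T\ge2$ with $1/\delta\le T\le C/\delta$ and

$$\tilde{\mathcal K}_i^{T-1}(\sigma,\tau)\subseteq(1+\delta/3)\tilde{\mathcal K}_i^T(\sigma,\tau).\tag{11}$$

*Choice of $V_i$ and $f_i$.* Apply Lemma 3 with accuracy $\delta/3$ to both families of Lemma 2 for the $\gamma$-plant. A pair $(y_k,r_k)$ of the first family gives $(v_{ik},f_{ik})=(y_k,r_k)$. A pair of the second gives $(y_k/r_k,1/r_k)$. Repeat columns so that $d$ is the same in all modes. Then $v_{ik}\in\tilde{\mathcal K}_i^T(1,f_{ik})$, and

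$$x\in\tilde{\mathcal K}_i^T(1,\tau)\ \Longrightarrow\ \frac{x}{1+\delta/3}=V_i\eta\ \text{ for some }\eta\in\Omega\text{ with }f_i^T\eta\le\tau.\tag{12}$$

For $\tau\ge1$, this comes from the first family. For $0<\tau<1$, represent $x/\tau\in\tilde{\mathcal K}_i^T(1/\tau,1)$ by the second family with weights $\eta'_k$, and put $\eta_k=\tau r_k\eta'_k$. For $\tau=0$, take $\eta=0$.

*Choice of $U_i$ and $\mathcal A_{ijh}$.* Take a tree witnessing $v_{ik}\in\tilde{\mathcal K}_i^T(1,f_{ik})$, and let $u_{ik}$ be its first input. By (4), there are numbers $\tau_{hj}$ such that

$$\gamma(A_{ih}v_{ik}+B_{ih}u_{ik})\in\tilde{\mathcal K}_j^{T-1}(1,\tau_{hj}),\qquad q(v_{ik},u_{ik})^2+\sum_jp_{ij}\tau_{hj}^2\le f_{ik}^2.$$

Put $\vartheta=(1+\delta/3)^2/\gamma<1$. By (11) and (12), $A_{ih}v_{ik}+B_{ih}u_{ik}=V_j(\vartheta\eta)$ for some $\eta\in\Omega$ with $f_j^T\eta\le\tau_{hj}$. Take $\vartheta\eta$ as column $k$ of $\mathcal A_{ijh}$. This proves (8)–(10).

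*Region and cost.* Let $\pi$ be feasible for OP1 at $x$. Its truncation at depth $T$ has a finite value $\tau\le\|\pi\|_J$ of $\|\cdot\|_J$. Lemma 1 gives $x/(1+2c_1\delta)\in\tilde{\mathcal K}_i^T(1,\tau)$. By (12) and the choice of $\delta$, we get $(1-\varepsilon)x\in\Sigma_i$ and $F_i((1-\varepsilon)x)\le\|\pi\|_J$. Take the infimum over $\pi$.

*Region alone.* Apply Lemma 3 instead to the constant family $\tilde{\mathcal K}_i^T(1,r_T)$, where $r_T=a^2\sqrt{T+1}$ makes the cost budget inactive. Ignoring costs, the same construction gives (8), (9) and the inclusion, with column sums of $\mathcal A_{ijh}$ at most $\vartheta$. Since $q\le a^2$ on $Z_i$, condition (10) holds with all $f_{ik}=a^2/\sqrt{1-\vartheta^2}$. ∎

### 4.2. The Online Optimization Problem

At time $s$, the controller solves the linear program

$$\textbf{OP3}:\qquad \min_{\eta_s\ge0}\ f_{\zeta_s}^T\eta_s\quad\text{s.t.}\quad V_{\zeta_s}\eta_s=x_s,\quad \mathbf 1^T\eta_s\le1,$$

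and applies $u_s=K_{\zeta_s}x_s+\mathcal C_{\zeta_s}\eta_s=U_{\zeta_s}\eta_s$. Apart from nonnegativity, OP3 has $n+1$ constraints. Its form is that of the interpolation schemes [10,11], but it interpolates the square root of the cost. This makes relative accuracy near the origin possible with finitely many points.

**Lemma 5.** Let (8)–(10) hold. For $\eta\in\Omega$ and any grades $\theta$, put $x=V_i\eta$, $u=U_i\eta$ and $\eta_j^+=\sum_h\theta_h\mathcal A_{ijh}\eta$. Then $(x,u)\in Z_i$. For every successor $j$, we have $\eta_j^+\in\Omega$, and the next state equals $V_j\eta_j^+$. Moreover,

$$q(x,u)^2+\sum_jp_{ij}(f_j^T\eta_j^+)^2\le(f_i^T\eta)^2.\tag{13}$$

*Proof.* The assertions before (13) follow from (8), (9) and convexity. The vector

$$\big(S^{1/2}x,\ R^{1/2}u,\ (\sqrt{p_{ij}}\,f_j^T\eta_j^+)_j\big)$$

is a sum, with weights $\theta_h\eta_k$, of vectors whose norms are at most $f_{ik}$ by (10). The triangle inequality gives (13). ∎

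### 4.3. Stability Analysis and Algorithm

**Theorem 1.** Let the FMJS (1) satisfy Assumption 1, and let $0<\varepsilon<1$. There is a DPO-MPC law (3), with online problem OP3, of order

$$d\le C(n,a,M,\lambda)\,\varepsilon^{-n/2},$$

such that the following hold for all membership grades, all $\zeta_0$ and all $x_0\in\Sigma_{\zeta_0}$.

1. OP3 is feasible and the constraints hold at all times, on every possible mode path.
2. There are $\beta>0$ and $\rho\in(0,1)$, depending on the design, with $\mathbb E|x_s|^2\le\beta\rho^s|x_0|^2$. In particular, $x_s\to0$ almost surely.
3. $(1-\varepsilon)\Sigma_i^*\subseteq\Sigma_i\subseteq\Sigma_i^*$ in every mode.
4. If $x_0=(1-\varepsilon)x$ with $x\in\Sigma_{\zeta_0}^*$, then
$$\mathbb E\sum_{s=0}^\infty(x_s^TSx_s+u_s^TRu_s)\le J_{\zeta_0}^*(x).$$

Its predictor is $\varepsilon$-optimal. Assertions 1–3, with an $\varepsilon$-complete predictor, can be achieved with $d\le C(n,a,M,\lambda)\,\varepsilon^{-(n-1)/2}$.

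*Proof.* Use the solutions of Lemma 4.

*1) Recursive feasibility.* By Lemma 5, the constraints hold at time $s$, and $\eta^+_{\zeta_{s+1}}$ is feasible at time $s+1$.

*2) Mean-square stability.* Write $W_s=F_{\zeta_s}(x_s)^2$. Optimality and (13) give

$$\mathbb E[W_{s+1}\mid\text{history up to }s]\le W_s-q(x_s,u_s)^2.\tag{14}$$

By (13), $F_i(x)\ge|x|/a$. The set $\Sigma_i$ contains the ball $(1-\varepsilon)\Lambda^{-1}\mathbb B$, the function $F_i$ is bounded on $\Sigma_i$, and $F_i(rx)\le rF_i(x)$ for $0\le r\le1$. Hence $F_i(x)\le\beta_0|x|$ on $\Sigma_i$ for some $\beta_0\ge1$.

Now (14) gives $\mathbb EW_{s+1}\le(1-(a\beta_0)^{-2})\mathbb EW_s$, which proves the exponential bound. It follows that $\sum_s|x_s|^2<\infty$ almost surely.

*3) Feasible region.* By iterating Lemma 5, the tree predicted from a minimizer of OP3 at $(x,i)$ satisfies $\|\pi\|_Z\le1$ and $\|\pi\|_J\le F_i(x)$. Thus $\Sigma_i\subseteq\Sigma_i^*$. Lemma 4 gives the other inclusion and the assertions about the predictor.

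*4) Cost.* Sum (14) and apply Lemma 4. ∎

**Remark 2.** For fixed $r<1$, the closed-loop cost is at most $(1+O(\varepsilon))J_i^*(x)$ uniformly on $r\Sigma_i^*$. Indeed, put $r'=(1+r)/2$. For small $\varepsilon$, the point $x/(1-\varepsilon)$ is a convex combination of $x$ and $x/r'$, with weight $O(\varepsilon)$ on the latter. The function $\sqrt{J_i^*}$ is convex and is at least $|x|/a$ at $x$. It is $O(|x|)$ at $x/r'$, by the preceding proof applied with the fixed accuracy $1-r/r'$. Assertion 4 gives the claim.

| | **Algorithm 1: Off-line Part** |
|---|---|
| 1 | Choose $\varepsilon$, and set $\gamma$ and $T$ as in Lemma 4. |
| 2 | Sample the budget sets by Lemma 3 to obtain $V_i$ and $f_i$. |
| 3 | Solve OP2 for $U_i$ and $\mathcal A_{ijh}$. With $V_i,f_i$ fixed, it is convex and splits by columns. |

| | **Algorithm 2: Online Part** |
|---|---|
| 1 | Measure $(x_s,\zeta_s)$ and solve OP3. |
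| 2 | Apply $u_s=U_{\zeta_s}\eta_s$ and repeat at time $s+1$. |

**Remark 3.** Each maximization in Lemma 3 is a finite-dimensional convex program. A sufficiently fine finite grid of pairs $(\phi,\mu)$ is enough, because (7) has slack, the maxima are Lipschitz, and only $r=1$ occurs for $\mu>b\sqrt n$. These programs involve large scenario trees, and no efficiency claim is made for the off-line part.

## 5. Minimal Order of the Prediction Dynamics

Counting vertices of approximating polytopes does not bound the order, since a predictor of low order can have a very complicated feasible set. We instead force the matrix of its predictions to have high rank. The cost bounds below concern the predicted cost, as in Definition 2.

### 5.1. Matching Worst-Case Bounds

**Theorem 2.** For each $n$, there are constants $a,M,\lambda$ and $c>0$ with the following property. For every sufficiently small $\varepsilon$, there are two single-input FMJSs with $n$ states and box constraints, satisfying (2) and Assumption 1 with these constants, such that:

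1. every $\varepsilon$-complete affine predictor for the first has $d+n+1\ge c\,\varepsilon^{-(n-1)/2}$;
2. every $\varepsilon$-optimal affine predictor for the second has $d+n+2\ge c\,\varepsilon^{-n/2}$.

*Proof.* Each plant has $Q$ rules, associated with points $v_1,\dots,v_Q$. It has a start mode $0$, one test mode for each $\chi\in\{\pm1\}^Q$, and an absorbing mode. In the start mode $x^+=x$, and the next mode is a uniformly random test mode. Each test mode leads to the absorbing mode, where $x^+=0$.

All matrices below are bounded in terms of $n$, and zero input reaches the origin in three steps. The constants $a,M,\lambda$ are therefore uniform.

For each $k$, we will have $v_k\in\Sigma_0^*$. Choose $\eta^k$ for $v_k$ as in Definition 2, and let $u_{\chi k}$ be the predicted input at the node $(1,\chi)$. For fixed $\chi$, this is an affine function of $(v_k,\eta^k)$. Hence all vectors $(u_{\chi k})_{k\le Q}$ lie in one subspace $\mathcal W\subseteq\mathbb R^Q$ of dimension at most $d+n+1$.

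*1) Region.* A maximal packing of the sphere gives $Q\ge c\varepsilon^{-(n-1)/2}$ unit vectors with $|v_h^Tv_k|\le1-4\varepsilon$ for $h\ne k$. Impose $|x|_\infty\le1$ and $|u|\le1$. In mode $\chi$, rule $h$ is

$$x^+=\frac{v_h^Tx-2\varepsilon\chi_hu}{1-2\varepsilon}\,e_1.$$

The input $u=\chi_k$ is admissible at $v_k$, so $v_k\in\Sigma_0^*$. At $(1-\varepsilon)v_k$, rule $k$ forces $\chi_ku_{\chi k}\ge1/2$. Thus $\mathcal W$ meets every open orthant. No nonzero vector can then be orthogonal to $\mathcal W$, so $\dim\mathcal W=Q$.

*2) Cost.* Let the $v_k$ form a grid of spacing $\delta\le1$ in $[1,2]^n$, with $Q\ge\delta^{-n}$. Take $S=I$, $R=17$, $|x|_\infty\le2$ and $|u|\le4n+1$. In mode $\chi$, rule $h$ is

$$x^+=\frac{2(2v_h^Tx-u)}{b_{\chi h}}\,e_1,\qquad b_{\chi h}=|v_h|^2-\frac{\delta^2\chi_h}{2}\ge\frac12.$$

The input $u^*_{\chi k}=|v_k|^2+\delta^2\chi_k/2\ge1/2$ is admissible at $v_k$, because

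$$2v_h^Tv_k-u^*_{\chi k}-b_{\chi h}=-|v_h-v_k|^2+\delta^2(\chi_h-\chi_k)/2\le0,$$

$$2v_h^Tv_k-u^*_{\chi k}+b_{\chi h}\ge(2v_h-v_k)^Tv_k+|v_h|^2-\delta^2\ge0.$$

Hence $J_0^*(v_k)\le2|v_k|^2+17\,\mathbb E(u^*_{\chi k})^2+4$.

Put $r_{\chi k}=u_{\chi k}-u^*_{\chi k}+2\varepsilon|v_k|^2$. Under rule $k$, the predicted successor of $(1-\varepsilon)v_k$ is $2(1-r_{\chi k}/b_{\chi k})e_1$. Feasibility gives $r_{\chi k}\ge0$, and the squared norm of this successor is at least $4-16r_{\chi k}$. Also

$$u_{\chi k}^2\ge(u^*_{\chi k})^2+r_{\chi k}-O(\varepsilon).$$

Comparing the predicted cost with the bound on $J_0^*(v_k)$ yields $\mathbb E\,r_{\chi k}\le C_1\varepsilon$, with $C_1$ depending only on $n$. Choose $\delta^2=16C_1\varepsilon$.

The vectors with entries

$$u_{\chi k}-(1-2\varepsilon)|v_k|^2=\delta^2\chi_k/2+r_{\chi k}$$

lie in a subspace of dimension $D\le d+n+2$. Count zero as positive. By Markov's inequality, entry $k$ has sign different from $\chi_k$ with probability at most $1/8$. With probability at least $1/2$, the sign pattern is therefore within Hamming distance $Q/4$ of $\chi$.

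By Hoeffding's inequality, a fixed pattern is that close to $\chi$ with probability at most $e^{-Q/8}$. So the subspace has at least $e^{Q/8}/2$ sign patterns. Homogeneous halfspaces in $\mathbb R^D$ have VC dimension $D$, so Sauer's lemma [15] bounds the number of patterns by $(eQ/D)^D$. It follows that $D\ge cQ$. ∎

### 5.2. Bounds for a Fixed Plant

The plants in Theorem 2 depend on $\varepsilon$. The next construction removes this dependence by reading the state one digit at a time. Its last step is the standard spectral bound on approximate rank; see [16].

**Theorem 3.** Let $\kappa>0$. The following hold for fixed one-rule plants (1) with $n$ states, mode-dependent polytopes $Z_i$, and Assumption 1. Here $c>0$ depends on the plant, and $\varepsilon$ is any sufficiently small number.

1. For $n\ge2$, there is a plant for which every $\varepsilon$-complete affine predictor has $d+n+1\ge c\,\varepsilon^{-(n-1)/2+\kappa}$.
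2. For $n\ge1$, there is a plant for which every $\varepsilon$-optimal affine predictor has $d+n+1\ge c\,\varepsilon^{-n/2+\kappa}$.

*Proof.* Put $\nu=n-1$ in the first case and $\nu=n$ in the second. Let $K\ge8$ be a power of two, and set

$$\mu=48\nu^2,\qquad g=\mu+4\nu+1,\qquad L=4gK,\qquad p=L^{-2}.$$

*1) Digit dynamics.* A *digit* is a vector $\omega\in g\{0,\dots,K-1\}^\nu$, identified with the binary string of $\omega/g$. There are $K^\nu$ *live* modes $j$, indexed by the same strings. Write $j\cdot\omega$ for their inner product modulo two.

For a parity $\sigma\in\{0,1\}$, put $o_\sigma=\mathbf 1+\sigma e_1/2$. For a *cell* $\mathsf c=(\sigma,\omega)$, define

$$m_{\mathsf c}=o_\sigma+\omega/L,\qquad T_{\mathsf cj}y=o_{\sigma\oplus j\cdot\omega}+L(y-m_{\mathsf c}),\qquad \psi_{\mathsf cj}(y)=|y|^2-p|T_{\mathsf cj}y|^2.$$

We can write $T_{\mathsf cj}y=L(y-\tilde m)$ with $\tilde m\in[0.9,2]^\nu$. Then $\psi_{\mathsf cj}(y)=2\tilde m^Ty-|\tilde m|^2$ is affine. Hence

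$$\Gamma_j=\{(y,y',z):\ z\ge\psi_{\mathsf cj}(y)+\mu p\,|y'-T_{\mathsf cj}y|_\infty\ \text{ for all }\mathsf c\}$$

is a polyhedron. The origin is interior, since there the right side is at most $-0.81+2\mu/L<0$.

A *code point* is $y^*=o_\sigma+\sum_{l\ge0}\omega_lL^{-l-1}$, with finitely many nonzero digits. It lies in $[1,7/4]^\nu$, and its cell is $\mathsf c=(\sigma,\omega_0)$. Its successor $y^{*+}=T_{\mathsf cj}y^*$ is again a code point: the digits are shifted and $j\cdot\omega_0$ is added to the parity. Put

$$z^*=\psi_{\mathsf cj}(y^*)=|y^*|^2-p|y^{*+}|^2\in[1/2,4\nu].$$

We check that $(y^*,y^{*+},z^*)\in\Gamma_j$. The inequality for $\mathsf c$ is an equality. For another cell $\mathsf c'$, put $D=T_{\mathsf c'j}y^*-y^{*+}$. Since $L|m_{\mathsf c}-m_{\mathsf c'}|_\infty\ge g$, we have $|D|_\infty\ge g-1/2$. Therefore

$$z^*-\psi_{\mathsf c'j}(y^*)=p(|D|^2+2D^Ty^{*+})\ge p|D|_\infty(|D|_\infty-4\nu)\ge\mu p|D|_\infty.$$

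Along a sequence of live modes, let $(y_\ell^*,z_\ell^*)$ be this reference trajectory. Take any bounded sequence with $(y_\ell,y_{\ell+1},z_\ell)\in\Gamma_{j_\ell}$ and $y_0=(1-\varepsilon)y_0^*$, and put $\Delta_\ell=y_\ell-y_\ell^*$. The inequality for the reference cell gives

$$\begin{aligned}z_\ell-z_\ell^*&\ge-4\nu|\Delta_\ell|_\infty+\mu p|\Delta_{\ell+1}-L\Delta_\ell|_\infty\\&\ge\mu p|\Delta_{\ell+1}|_\infty-5\nu|\Delta_\ell|_\infty.\end{aligned}\tag{15}$$

Also $|\Delta_0|_\infty\le2\varepsilon$.

*2) The first plant.* Take $x=(y,\beta)$, $u=(y',\beta')$ and $x^+=u$. The modes are the live ones, drawn independently and uniformly. The constraints are

$$(y,y',\beta-p\beta')\in\Gamma_j,\qquad |(x,u)|_\infty\le4\nu.$$

Zero input verifies Assumption 1. The reference trajectories, with $\beta_\ell^*=|y_\ell^*|^2$, show that $(y_0^*,|y_0^*|^2)\in\Sigma_j^*$.

Consider a feasible tree from $1-\varepsilon$ times this state, and put $z_\ell=\beta_\ell-p\beta_{\ell+1}$. On each path, telescoping gives

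$$\sum_\ell p^\ell(z_\ell-z_\ell^*)=-\varepsilon|y_0^*|^2\le0.$$

By (15), $(\mu-5\nu)\sum_{\ell\ge1}p^\ell|\Delta_\ell|_\infty\le10\nu\varepsilon$. Hence

$$|\Delta_\ell|_\infty\le\varepsilon L^{2\ell}\qquad(\ell\ge1).\tag{16}$$

*3) The second plant.* Take $x=y$, $u=(y',z)$ and $x^+=y'$, with $S=pI$ and $R=\operatorname{diag}(pI,1)$. In a live mode, $Z_j$ is the intersection of $\Gamma_j$ with the box $|(x,u)|_\infty\le4\nu$. Each live mode follows a live mode with probability $p/K^\nu$. Otherwise the chain enters an absorbing mode whose only constraint is the box. Again zero input verifies Assumption 1.

Let $\bar{\mathbb E}$ denote the uniform average over live mode sequences. Each $y_{\ell+1}$ is charged once as an input and once as a state. Every tree from a live mode therefore costs at least

$$p|y_0|^2+\sum_{\ell\ge0}p^\ell\,\bar{\mathbb E}\big[z_\ell^2+2p|y_{\ell+1}|^2\big].$$

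Equality holds for the reference tree, which uses zero input in the absorbing mode and is feasible. From (15) and $1/2\le z_\ell^*\le4\nu$,

$$z_\ell^2-(z_\ell^*)^2\ge\mu p|\Delta_{\ell+1}|_\infty-40\nu^2|\Delta_\ell|_\infty.$$

Also $|y_\ell|^2-|y_\ell^*|^2\ge|\Delta_\ell|^2-4\nu|\Delta_\ell|_\infty$. The tree of an $\varepsilon$-optimal predictor costs no more than the reference tree. Since $\mu\ge40\nu^2+8\nu$, summation gives

$$0\ge-81\nu^2\varepsilon+2\sum_{\ell\ge1}p^\ell\,\bar{\mathbb E}|\Delta_\ell|^2.$$

Hence

$$\bar{\mathbb E}|\Delta_\ell|^2\le41\nu^2\varepsilon L^{2\ell}\qquad(\ell\ge1).\tag{17}$$

*4) Rank.* Let $k$ be the largest integer with $41\nu^2\varepsilon L^{2k+2}\le1/64$. Fix a live initial mode. Consider the $Q=K^{\nu k}$ code points with parity zero and no nonzero digits outside $\omega_1,\dots,\omega_k$. After the modes $j_1,\dots,j_k$,

$$5-4e_1^Ty_{k+1}^*=(-1)^{j_1\cdot\omega_1+\dots+j_k\cdot\omega_k}.$$

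These numbers form a $Q\times Q$ Hadamard matrix $H$, with rows indexed by mode words and columns by code points.

Let $\hat H$ be the corresponding matrix of predicted values $5-4e_1^Ty_{k+1}$. Since the predictor is affine, $\operatorname{rank}\hat H\le d+n+1$. By (16) or (17), the Frobenius distance satisfies $\|H-\hat H\|_F^2\le Q^2/4$. All singular values of $H$ equal $\sqrt Q$, so the Eckart–Young theorem gives

$$\|H-\hat H\|_F^2\ge(Q-\operatorname{rank}\hat H)\,Q.$$

Consequently,

$$d+n+1\ge\tfrac34Q\ge c\,\varepsilon^{-\frac\nu2\cdot\frac{\log K}{\log(4gK)}}.$$

Since $g$ does not depend on $K$, choosing $K$ large proves both assertions. ∎

## 6. Illustrative Examples

**Example 1 (averaged invariance is insufficient).** Take one rule, one state and two modes, with $A_1=2$, $A_2=0$ and $B_i=0$. Let $p_{i1}=1/8$, $p_{i2}=7/8$, $|x|\le1$ and $|u|\le1$. The numbers $W_1=1/8$ and $W_2=1$ satisfy

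$$A_i^2\sum_jp_{ij}/W_j<1/W_i.$$

This makes the three off-line problems of [1] feasible. In the notation of that paper, one may take:

- for the first, zero gain, $G_i=W_i$ and large $\sigma$;
- for the second, $L_i=2M_i=W_i$, $X_i=0$ and $Y_{ij}=-A_iW_i/2$, which give $\mathcal A_i=A_i$ with $E_i=1$;
- for the third, a large common multiple of $\Psi_i=I/W_i$.

The asserted feasible region in mode 1 is $x^2\le1/8$. Yet $x_s=2^sx_0$ with positive probability for every $s$, so $\Sigma_1^*=\{0\}$. Thus Theorem 1 of [1] does not hold as stated, and no controller can provide pathwise feasibility under its hypothesis alone.

**Example 2 (no ellipsoidal design exists).** Let $x=(y,x_3)\in\mathbb R^2\times\mathbb R$. Take two rules and two modes with all $p_{ij}=1/2$, and let

$$y^+=\rho_iG_hy,\qquad x_3^+=2x_3+u,\qquad (\rho_1,\rho_2)=(0.8,0.9).$$

Here $G_1y=y_1(1,1)^T$ and $G_2y=y_2(1,-1)^T$ are matrices of the type used in [17]. Let $|x|_\infty\le1$, $|u|\le1$, $S=I$ and $R=1$. The input $u=-2x_3$ verifies Assumption 1, and $u=-x_3$ shows that $\Sigma_i^*$ is the whole cube.

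For $\varepsilon\le1/2$, take as columns of $V_i$ the eight vertices of $[-1,1]^2\times[-(1-\varepsilon),1-\varepsilon]$, with inputs $-\operatorname{sign}x_3$. Every successor lies in $\vartheta$ times this box, where $\vartheta=\max\{0.9,(1-2\varepsilon)/(1-\varepsilon)\}$. Hence OP2 is solved with $f_{ik}=2/\sqrt{1-\vartheta^2}$, and $\Sigma_i$ is this box.

The averaged quadratic inequality of [1] has no solution for this plant, at any order. Given a solution, fix a controller rule and minimize each augmented quadratic form over all coordinates except $y$. The average over the two modes is a positive definite form $P$ with $0.725\,P(G_hy)\le P(y)$. Add the cases $(h,y)=(1,e_1)$ and $(2,e_2)$. The parallelogram law gives

$$1.45\,(P(e_1)+P(e_2))\le P(e_1)+P(e_2),$$

which is impossible.

## 7. Conclusion

For FMJSs with compact convex constraints that satisfy Assumption 1, DPO-MPC approaches the maximal region and the optimal min-max cost with one online linear program. Recursive feasibility holds on every mode path, and the closed loop is mean-square exponentially stable. Among affine predictors, the worst-case order is $\varepsilon^{-(n-1)/2}$ for the region and $\varepsilon^{-n/2}$ for region and cost together, up to constants. Efficient off-line computation and the use of known membership functions remain to be studied.

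## References

[1] B. Zhang, Model predictive control for T-S fuzzy Markovian jump systems using dynamic prediction optimization, arXiv:2408.14759, 2024.

[2] B. Kouvaritakis, J. A. Rossiter, J. Schuurmans, Efficient robust predictive control, IEEE Trans. Autom. Control 45 (2000).

[3] M. Cannon, B. Kouvaritakis, Optimizing prediction dynamics for robust MPC, IEEE Trans. Autom. Control 50 (2005).

[4] H.-N. Nguyen, Optimizing prediction dynamics with saturated inputs for robust model predictive control, IEEE Trans. Autom. Control 66 (2021).

[5] P. Patrinos, P. Sopasakis, H. Sarimveis, A. Bemporad, Stochastic model predictive control for constrained discrete-time Markovian switching systems, Automatica 50 (2014).

[6] M. Yanai, K. Fujimoto, I. Maruta, Data-driven model predictive control for distributed Markov jump systems with unknown time-varying transition probabilities, arXiv:2612.10735, 2026.

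[7] P.-O. Gutman, M. Cwikel, Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states, IEEE Trans. Autom. Control 31 (1986).

[8] F. Blanchini, Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions, IEEE Trans. Autom. Control 39 (1994).

[9] T. Anevlavis, Z. Liu, N. Ozay, P. Tabuada, Controlled invariant sets: implicit closed-form representations and applications, arXiv:2107.08566, 2021.

[10] C. N. Jones, M. Morari, Polytopic approximation of explicit model predictive controllers, IEEE Trans. Autom. Control 55 (2010).

[11] U. Rosolia, X. Zhang, F. Borrelli, Simple policy evaluation for data-rich iterative tasks, Proc. American Control Conference, 2019.

[12] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974).

[13] E. M. Bronshtein, L. D. Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J. 16 (1975).

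[14] S. Gaubert, W. McEneaney, Z. Qu, Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms, arXiv:1109.5241, 2011.

[15] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972).

[16] A. R. Klivans, A. A. Sherstov, Lower bounds for agnostic learning via approximate rank, Comput. Complexity 19 (2010).

[17] T. Ando, M.-H. Shih, Simultaneous contractibility, SIAM J. Matrix Anal. Appl. 19 (1998).
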